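\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Tube volumes and rare states\\ in discrete conditional independence testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how often a discrete DAG model with uniformly distributed probability tables is nearly unfaithful. Suppose that the DAG has an edge, that every variable has $r$ states, and that dependence is measured by maximal conditional correlation. For $r\neq3$ we determine, for every such DAG, the exponent $\ell$ for which the volume of $\lambda$-strong-unfaithful distributions is $\lambda^{\ell+o(1)}$. It is $1$ for $r=2$. For $r\ge4$ it is $r-1$ if some source has two children whose families are not nested, and $2(r-1)$ otherwise. For $r=3$ it is $2$ in the first case and lies in $[3,4]$ in the second. With total variation in place of correlation, the exponent is $r-1$ for all these DAGs and all $r\ge2$. This gives a sharp quantitative form of Meek's theorem that unfaithful discrete distributions have measure zero.
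\end{abstract}

\section{Introduction}

Algorithms that learn a directed acyclic graph (DAG) from conditional independence tests can go wrong when a dependence implied by the graph is too weak to detect. For Gaussian models, Lin, Uhler, Sturmfels and B\"uhlmann \cite{LUSB} related the probability of this event to the singularities of partial correlation hypersurfaces. We take up their question for categorical variables. Here a conditional independence statement is a system of many equations, and the parameter space has a boundary on which the model degenerates.

We first fix notation. Let $G$ be a DAG on $V=\{1,\dots,p\}$, numbered so that $u\to v$ implies $u<v$. The \emph{family} of $v$ is $\fa(v)=\{v\}\cup\pa(v)$, and a \emph{source} is a node without parents. Each variable $X_v$ takes values in $[r]=\{1,\dots,r\}$, and we put $d=r-1$. The model consists of the distributions
\[
P(x)=\prod_{v\in V}\theta_v(x_v\mid x_{\pa(v)}).
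\]
The \emph{table} $\theta_v$ has one probability vector, or \emph{row}, for each value of $x_{\pa(v)}$. The parameter space is the full product of these simplices. The \emph{uniform prior} is its Lebesgue probability measure.

For distinct nodes $i,j\notin S$, the counterpart of the partial correlation is
\[
\rho(i,j|S)=\max_{x_S}\ \max_{f,h}\ \bigl|\operatorname{corr}\bigl(f(X_i),h(X_j)\mid X_S=x_S\bigr)\bigr|,
\]
where $f$ and $h$ are nonconstant functions on $[r]$. The set $\{\rho(i,j|S)\le\lambda\}$ is the \emph{tube} of the triple $(i,j,S)$. Let $V_G(\lambda)$ be the prior probability of the union of the tubes of all triples for which $i$ and $j$ are d-connected given $S$. This is the volume of the distributions that are not \emph{$\lambda$-strong-faithful}, in analogy with \cite{ZS}. For the uniform prior it is the volume of a semialgebraic family, so by \cite{CLR}
\[
V_G(\lambda)\approx C\lambda^{\ell}(-\ln\lambda)^{m-1}\qquad(\lambda\to0).
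\]

We call a source \emph{branching} if it has two children such that neither family contains the other. Our main result, Theorem~\ref{main}, shows that under the uniform prior every DAG with an edge satisfies
\begin{equation}\label{answer}
\ell=\begin{cases}
r-1&\text{if $G$ has a branching source, or if $r=2$,}\\
2(r-1)&\text{if $G$ has no branching source and $r\ge4$.}
\end{cases}
\end{equation}
In the remaining case, $r=3$ without a branching source, we prove only that $3\le\ell\le4$. Both ends of this range occur.

The volumes in (\ref{answer}) are already reached by making one source nearly constant, or for $r=2$ by making one dependence weak. The content of the theorem is that no cancellation, no conditioning and no degeneration of other tables lowers the exponent, however large the graph. This has two statistical consequences. First, for $r\ge5$ almost all near-violations of faithfulness involve a rare state of a source. Second, we obtain a bound on the average error of the PC-algorithm \cite{SGS} whose exponent is the same for all DAGs.

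The closest earlier results are the following. Meek \cite{Meek} proved that $V_G(0)=0$, and he pointed to near-violations as the real issue for learning from data. Meek and Chickering \cite{MC} bounded the probability of exact violations at finite precision. Klimova, Uhler and Rudas \cite{KUR} estimated volumes for a notion of strong-faithfulness based on the interaction parameters of a hypergraph. Boeken, Forr\'e and Mooij \cite{BFM} extended the qualitative theorem to other model classes. In the Gaussian case, the first volume bounds are due to Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY}. The pair $(\ell,m)$ was computed for trees and for small graphs in \cite{LUSB}, and for all complete graphs by Draisma \cite{Draisma}.

Along a Markov chain, dependence is a product of matrices. The probability that such a product is small is known from Aoyagi \cite{Aoyagi} and from Pepin Lehalleur and Rim\'anyi \cite{PLR}; see also Tian \cite{Tian}. For long products of $d\times d$ matrices the exponent is $\binom r2$. Our proof compares an arbitrary d-connected triple with such a product, using constants that can be integrated up to the boundary of the parameter space.

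Section~\ref{sec:sources} states the theorem, gives examples and proves the lower bounds on the volume. Section~\ref{sec:matrix} develops the matrix estimates and makes no reference to graphs. In Section~\ref{sec:route} we choose a route between two d-connected nodes, and in Section~\ref{sec:integrate} we integrate over the tables along it. Section~\ref{sec:asymp} completes the proof and derives the consequences.

\section{Sources in four classes of graphs}\label{sec:sources}

It costs nothing to treat a slightly larger class of priors. In the \emph{Dirichlet prior} with parameter $\alpha\ge1$, all rows are independent with density proportional to $\prod_a\theta(a)^{\alpha-1}$. The uniform prior is the case $\alpha=1$. Almost surely all entries are positive, and we assume this throughout. Constants implied by $\lesssim$ and $\asymp$ depend only on $G$, $r$, $\alpha$ and the exponent $n$ below.

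\begin{thm}\label{main}
Let $G$ be a DAG with at least one edge, let $r\ge2$, and use the Dirichlet prior with $\alpha\ge1$. Put $\gamma=1$ if $G$ has a branching source and $\gamma=2$ otherwise. For every positive $n<\min\{\gamma\alpha d,\binom r2\}$ and all $0<\lambda\le1$,
\[
\lambda^{\min\{\gamma\alpha d,\ d^2\}}\ \lesssim\ V_G(\lambda)\ \lesssim\ \lambda^n .
\]
In particular, $V_G(\lambda)=\lambda^{\gamma\alpha d+o(1)}$ if $r\ge2\gamma\alpha$, and $V_G(\lambda)=\lambda^{1+o(1)}$ if $r=2$.
\end{thm}

\begin{ex}
Take the uniform prior, $r\ge4$, and the four classes of graphs in \cite[\S2]{LUSB}.
\begin{enumerate}
\item[i)] In a complete DAG all families are nested, so $\ell=2d$.
\item[ii)] A tree directed away from its root has $\ell=2d$ if the root has one child, and $\ell=d$ if it has more.
\item[iii)] A complete tripartite DAG has $\ell=2d$ if its middle level is a single node, and $\ell=d$ otherwise.
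\item[iv)] A bow-tie has $\ell=d$.
\end{enumerate}
For Gaussian models, chains have a larger volume than stars by a power of $-\ln\lambda$ \cite[\S5]{LUSB}. Here the order is reversed, and the gap is a power of $\lambda$. \qed
\end{ex}

\begin{ex}\label{ternary}
Let $r=3$ and $\alpha=1$. For the graph $1\to2$, the inequality $\rho\le\lambda$ forces row $a$ of $\theta_2$ to lie within $O(\lambda/\sqrt{\theta_1(a)})$ of the row of the most probable state. Hence $V_G(\lambda)\lesssim\bigl(\int_0^1\min\{1,\lambda^2/t\}\,dt\bigr)^2$, and $\ell=4$. For $1\to2\to3$, the variables $X_1$ and $X_3$ are independent when the product of two centered $2\times2$ transition matrices vanishes. This locus has a real component of codimension $3$ \cite[Example 4.3]{PLR}, so $\ell=3$. \qed
\end{ex}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
We may assume that $\lambda$ is small. We condition on the event, of positive probability, that all entries of all non-source tables are at least $1/(2r)$. A source $z$ satisfies $\theta_z(1)\ge1-\varepsilon$ with probability $\asymp\varepsilon^{\alpha d}$.

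Let $j$ be the first non-source node and $i$ one of its parents. All parents of $j$ are sources. Writing $P(b|a)=P(X_j=b\mid X_i=a)$, we have
\[
\rho(i,j|\emptyset)^2\le\sum_{a,b}\theta_i(a)\,\frac{(P(b|a)-P(X_j=b))^2}{P(X_j=b)} .
\]
If $\theta_i(1)\ge1-\varepsilon$, the right side is $O(\varepsilon)$. Thus $V_G(\lambda)\gtrsim\lambda^{2\alpha d}$.

Given the source tables, the $r$ vectors $P(\cdot|a)$ are independent and identically distributed. Divide the simplex into $O(\lambda^{-d})$ cells whose diameter is a small multiple of $\lambda$. By Jensen's inequality, all $r$ vectors lie in one cell with probability $\gtrsim\lambda^{d^2}$. Thus $V_G(\lambda)\gtrsim\lambda^{d^2}$.

Finally, let $z$ be a branching source. It has children $c<j$ for which there is a node $i\in\fa(c)\setminus\fa(j)$. Let $S$ consist of $c$, $j$ and their ancestors, with $i,j,z$ removed. Then $i$ and $j$ are d-connected given $S$ through $z$. Given $X_S$ and $X_z$ they are independent, by the local Markov property at $j$. If $\theta_z(1)\ge1-\varepsilon$, then $P(X_z\ne1\mid x_S)=O(\varepsilon)$ for all $x_S$, and so $\rho(i,j|S)=O(\varepsilon)$. Thus $V_G(\lambda)\gtrsim\lambda^{\alpha d}$.
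\end{proof}

\section{Estimating the volume of a tube}\label{sec:matrix}

Inside a tube, certain matrices of probabilities are close to rank one. This section provides a way to estimate the chance of that event one table at a time.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|$ for the Frobenius norm. The letters $M,M'$ denote $d\times d$ matrices with standard Gaussian entries, independent of everything else. The letter $\kappa$ denotes a positive constant that may change from line to line. All matrix sizes are bounded in terms of $G$ and $r$. We abbreviate
\[
e(B)=\exp(-\|B\|^2/2).
\]

Fix $0<n<\binom r2$ and put $\eta=n/\binom r2<1$. For an invertible $d\times d$ matrix $Y$ let
\[
W(Y)=\prod_{a=1}^d\bigl(\sigma_1(Y)\cdots\sigma_a(Y)\bigr)^{-\eta}.
\]
This function is homogeneous of degree $-n$, and
\begin{equation}\label{sandwich}
e(Y)\ \lesssim\ \sigma_1(Y)^{-n}\ \le\ W(Y)\ \le\ |\det Y|^{-n/d}.
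\end{equation}
The next proof uses the fact that the leading principal minors of a matrix have disjoint antidiagonals. This device is familiar from Frobenius splitting \cite{Knutson}.

\begin{lem}\label{product}
For invertible $X$ and $Y$ we have $\E\,W(XMY)\lesssim W(X)W(Y)$.
\end{lem}

\begin{proof}
By orthogonal invariance, take $X$ and $Y$ diagonal with decreasing positive entries. The product $\sigma_1\cdots\sigma_a$ dominates every $a\times a$ minor. So it suffices to show that $\E\prod_a|D_a|^{-\eta}<\infty$, where $D_a$ is the leading principal $a\times a$ minor of $M$.

For a standard Gaussian $t$ we have $\E|b+ct|^{-\eta}\lesssim|c|^{-\eta}$. Integrate over the entries of $M$ in the order $M_{d1},M_{1d},M_{d-1,1},M_{1,d-1},\dots,M_{21},M_{12},M_{11}$. At its turn, each entry occurs in exactly one factor, and it occurs there affinely. For $a\ge2$, the entries $M_{a1}$ and $M_{1a}$ replace $D_a$ by the minor with rows and columns $2,\dots,a-1$. What remains is the same product for a Gaussian matrix of size $d-2$, and we conclude by induction.
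\end{proof}

For a matrix $F$ with $r$ rows and at least $r$ columns, define
\[
\Psi(Y,F)=\E_M\,e\bigl(YM\operatorname{diag}(\sigma_2(F),\dots,\sigma_r(F))\bigr).
\]
It detects matrices that are close to rank one:
\begin{equation}\label{detect}
\sigma_2(F)\le\lambda\quad\Longrightarrow\quad\Psi(\lambda^{-1}I,F)\gtrsim1 .
\end{equation}
For any matrix $B$ with $d$ rows, $\E_M\,e(YMB)$ depends only on the singular values of $B$ and is nonincreasing in each of them. We use this repeatedly.

\begin{lem}\label{pivot}
Let $\Pi$ be a $d\times r$ matrix with orthonormal rows.
\begin{enumerate}
\item[(a)] We have $\E_M\,e(YM\Pi F)\le\Psi(Y,F)$.
\item[(b)] If $F$ has a column $q$ with $\Pi q=0$ and $\|q\|\gtrsim\|F\|$, then $\Psi(Y,F)\le\E_M\,e(\kappa YM\Pi F)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from the interlacing inequality $\sigma_a(\Pi F)\ge\sigma_{a+1}(F)$. For (b), subtract multiples of $q$ from the other columns to make them orthogonal to $q$. The multipliers are bounded, so the singular values change by bounded factors. The new singular values are $\|q\|$ and those of $\Pi F$. Since $\|\Pi F\|\lesssim\|q\|$, we get $\sigma_a(\Pi F)\lesssim\sigma_{a+1}(F)$.
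\end{proof}

Call a random vector \emph{regular} if its density is at most a constant times the standard Gaussian density. A bounded density with bounded support is an example. Put $\Phi(A)=\det(I+AA^T)^{-1/2}$. If $(\xi_c)_c$ is jointly regular and $\|R_c\|\lesssim1$, then
\begin{equation}\label{gauss}
\E\prod_c e(A_c\xi_c)\ \lesssim\ \prod_c\Phi(A_c)\ \lesssim\ \prod_c\Phi(A_cR_c).
\end{equation}
For a matrix $A$ with $d$ rows, the same Gaussian integral gives
\begin{equation}\label{power}
\Phi(A)^d=\E_{M'}\,e(M'A).
\end{equation}

In the following lemma each column has its own coefficient matrix. This freedom is what allows the rest of the graph to be arbitrary.

\begin{lem}\label{core}
Suppose that $F$ has columns $F_c=A_c\xi_c\in\R^r$ for $c\in[r]$, where the $A_c$ are fixed and $(\xi_c)_c$ is jointly regular. Let $T_c=A_cR_c$, where $\|R_c\|\lesssim1$ and $R_c$ has at least $r$ columns. Then
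\[
\E\,\Psi(Y,F)\ \lesssim\ \sum_{b\in[r]}\ \prod_{c\ne b}\bigl(\E_{M'}\Psi(\kappa M'Y,T_c)\bigr)^{1/d}.
\]
\end{lem}

\begin{proof}
We may replace the $\xi_c$ by independent standard Gaussian vectors. For each $b$, choose $\Pi_b$ with orthonormal rows and $\Pi_bF_b=0$, as a function of $\xi_b$. Lemma~\ref{pivot}(b), applied to the longest column, gives
\[
\Psi(Y,F)\le\sum_b\E_M\prod_{c\ne b}e(\kappa YM\Pi_bF_c).
\]
In the term $b$, fix $\xi_b$ and integrate over the other vectors. By (\ref{gauss}) and H\"older's inequality, the result is at most a constant times
\[
\prod_{c\ne b}\bigl(\E_M\,\Phi(\kappa YM\Pi_bT_c)^d\bigr)^{1/d}.
\]
Now apply (\ref{power}) and Lemma~\ref{pivot}(a).
\end{proof}

The columns of a stochastic matrix sum to the all-ones vector $\one$, so they are not jointly regular. This constraint can be removed when they share a nonnegative coefficient matrix.

\begin{lem}\label{sink}
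Let $T\ne0$ be a nonnegative $r\times k$ matrix, and let $\Theta$ be a $k\times r$ matrix with independent Dirichlet rows. There are fixed matrices $A,R$ and, after enlarging the probability space, random matrices $\Xi,U$ such that $\Xi$ is regular, $\|R\|,\|U\|\lesssim1$, and
\[
T=AR,\qquad A\Xi=UT\Theta .
\]
\end{lem}

\begin{proof}
Rotate $\R^r$ so that $T\one=(t,0,\dots,0)^T$ with $t>0$. By nonnegativity, $\|T\|\lesssim t$ and the first row of $T$ becomes $t\tau^T$ for a probability vector $\tau$. The other rows form a matrix $B$ with $B\one=0$.

Let $Q$ be the orthogonal projection onto $\one^\perp$. Define $R:\R^k\to\R\oplus\one^\perp$ by $Ry=(\tau^Ty,Qy)$, and let $A=t\oplus B$. Then $T=AR$, and both $R$ and $R^{-1}$ are bounded. Put $\pi^T=\tau^T\Theta$. Choose $s\in[\frac12,1]$ and $y$ in the unit ball of $\one^\perp$, uniformly and independently, and set
\[
\Xi=\begin{pmatrix}s\pi^T\\ Q\Theta+y\pi^T\end{pmatrix},\qquad
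U=\begin{pmatrix}s&0\\ By/t&I\end{pmatrix}.
\]
Then $A\Xi=UT\Theta$. Since $\Xi\one=(s,y)$, the map $(s,y,R\Theta)\mapsto\Xi$ is injective. It is a map between spaces of dimension $kr$, and its Jacobian is a constant multiple of $s^d$. Hence $\Xi$ has bounded density and bounded support.
\end{proof}

\section{Routes and tails}\label{sec:route}

Fix a d-connected triple $(i,j,S)$. We shall move from $j$ to $i$, deleting one table at each step. The construction depends only on the graph. It uses the standard removal of barren nodes, as in \cite{Shachter}.

Put $\psi_w=\theta_w$ for every node $w$. If $i$ or $j$ is a source, we also allow $\psi_i=\sqrt{\theta_i}$ or $\psi_j=\sqrt{\theta_j}$. We refer to $\psi_w$ as the \emph{factor} $w$, and we say that the nodes of $\fa(w)$ \emph{occur} in it.

A \emph{stage} consists of a set $\cF\subset V$ of factors, a node $v$ called the \emph{front}, and a set $H\subset\cF\setminus\{i,v\}$ of \emph{hidden} nodes. All other nodes that occur, except $i$, are \emph{fixed} at given values. The matrix of the stage is
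\begin{equation}\label{stage}
F(a,c)=\sum_{x_H}\ \prod_{w\in\cF}\psi_w(x_w\mid x_{\pa(w)})\qquad\text{with }x_i=a,\ x_v=c .
\end{equation}
For $v=i$ this is read as a diagonal matrix. The first stage has $\cF=V$, front $j$ and fixed nodes $S$. When $\psi=\theta$, its matrix is $P(X_i=a,X_j=c,X_S=x_S)$.

To \emph{prune} a stage, repeatedly remove from $\cF$ and $H$ any hidden node that occurs only in its own factor. This does not change $F$. Two factors are linked if a hidden node or $i$ occurs in both, and this divides the factors into \emph{components}. For a component $K$, let $[K]$ be the set of nodes of $H\cup\{i\}$ that occur in it. The stage is \emph{open} if $v=i$, or if after pruning $v$ occurs in the component of the factor $i$. The first stage is open by the moral graph criterion for d-separation \cite[Proposition 3.25]{Lauritzen}.

Consider an open stage with $v\ne i$. Prune it, and let $K$ be the component of the factor $i$. Let $u$ be the \emph{largest} factor in $K$ in which $v$ occurs. Delete this factor from $K$ and prune again, keeping $u$ as a hidden node if it was one. Let $\cF_0$ be the set of remaining factors and $N$ the set of nodes removed by this second pruning. Let $K_0$ be the component of $\cF_0$ in which $i$ occurs, with the convention that $i\in[K_0]$ even if $K_0$ is empty.

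\begin{lem}\label{paths}
\begin{enumerate}
\item[(a)] If $u$ is hidden, there is a directed path $u=y_0\to y_1\to\dots\to y_l$ with $y_1,\dots,y_l\in\cF_0$ on which $y_l$ is the only node that is not hidden.
\item[(b)] If $u\notin[K_0]$, there is a directed path $z_0\to\dots\to z_k\to u$ with $k\ge0$, $z_0\in[K_0]$ and $z_1,\dots,z_k\in N$.
\item[(c)] If $G$ has no branching source, the node $z_0$ in (b) can be taken to be $i$ or a non-source.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Every hidden node of $K$ has a child in $K$. Follow children from $u$ until a node that is not hidden is reached. None of these factors is removed by the second pruning.

(b) If $u$ has a parent in $[K_0]$, take $k=0$. Otherwise, take a chain of linked factors in $K$ from $i$ to $u$. Its first factor outside $K_0$ is a node $z_1\in N$ with a parent $z_0\in[K_0]$. Every node of $N$ has a child in $N\cup\{u\}$, because it could not be pruned before the factor $u$ was deleted. Following such children completes the path.

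(c) Let $w$ be the successor of $z_0$ on the path. Join two nodes of $[K_0]$ when they occur in a common factor of $K_0$. Among the parents of $w$ in $[K_0]$, choose $z_0$ closest to $i$ in this graph.

Suppose that $z_0\ne i$ is a source. Then $z_0$ occurs in some factor $c\in K_0$ together with a node of $[K_0]$ that is closer to $i$. The nodes $c$ and $w$ are distinct children of $z_0$, so their families are nested. The choice of $z_0$ excludes $\fa(c)\subset\fa(w)$. Hence $\fa(w)\subset\fa(c)$, and $w$ is a parent of $c$. This is impossible for $w\in N$, since $c\in\cF_0$. For $w=u$ it shows that $v$ occurs in $c>u$, contrary to the choice of $u$.
\end{proof}

In the next stage, $v$ becomes fixed. The new factors and the new front are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Step&Condition&Factors&Front\\
\hline
up&$u=v$&$K\setminus\{u\}$&$z_k$\\
across&$u$ is fixed&$K\setminus\{u\}$&$z_k$\\
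down&$u\in[K_0]$&$K\setminus\{u\}$&$u$\\
detour&$u$ is hidden and $u\notin[K_0]$&$K_0$&$z_0$\\
\hline
\end{tabular}
\end{center}
Hidden nodes among the new factors stay hidden, except for the new front. The new stage is open. This is clear when its front lies in $[K_0]$. When its front is $z_k$ with $k\ge1$, the factors $z_1,\dots,z_k$ now survive pruning and link the front to $K_0$.

The number of factors decreases at each step, so we reach the front $i$. The sequence of fronts $j=v_0,v_1,\dots,v_t=i$ is the \emph{route}. Every fixed node is in $S$ or is an earlier front. If $G$ has no branching source, we use Lemma~\ref{paths}(c), so that
\begin{equation}\label{nosource}
\text{no front other than $i$ and $j$ is a source.}
\end{equation}

In a detour, the component $Z$ of $\cF_0$ in which $u$ occurs is called a \emph{tail}. It contains the path of Lemma~\ref{paths}(a), whose last node $y_l$ is in $S$ or is a front other than $i$. Let $L_Z(y)$ be the product of the factors of $Z$ at $x_u=y$, summed over the other hidden nodes of $Z$. The \emph{strength} of the tail is
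\[
\delta_Z=\max_yL_Z(y)-\min_yL_Z(y).
\]

The \emph{route tables} are the tables $\theta_u$ of all steps, together with $\theta_{z_1},\dots,\theta_{z_k}$ for each detour. The \emph{tail tables} are $\theta_{y_1},\dots,\theta_{y_l}$ for each tail. None of these belongs to a source.

Each step discards the components other than $K$. A detour also discards the components of $\cF_0$ other than $K_0$ and $Z$. For $x_v=c$, let $L(c)$ be the product of the factors in these discarded components, summed over their hidden nodes. At the last stage put $L(c)=F(c,c)$. The product of these weights over all stages is a positive function $\Lambda(x)$ of the \emph{context} $x=(x_S,x_{v_0},\dots,x_{v_t})$. By construction, $\Lambda$ and the various $\delta_Z$ involve pairwise disjoint sets of tables, and they involve no route table.

\section{Integrating along a route}\label{sec:integrate}

For a nonnegative function $f$ on $[r]$, let $\langle f\rangle$ be the geometric mean of its $d$ smallest values. Then
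\begin{equation}\label{trim}
\sum_b\prod_{c\ne b}f(c)^{-n/d}\ \asymp\ \langle f\rangle^{-n}.
\end{equation}
We attach a number $g$ to each stage by backward recursion. At the last stage $g=\langle L\rangle$. At an earlier stage $g=\langle L\,\delta\,g'\rangle$, where $g'(c)$ belongs to the next stage with $x_v=c$. Here $\delta=\delta_Z$ for a detour and $\delta=1$ otherwise.

\begin{prop}\label{route}
Fix all tables except the route tables, and let $\E$ denote integration over the route tables. At every stage, for all values of the fixed nodes and all invertible $Y$,
\[
\E\,\Psi(Y,F)\lesssim W(Y)\,g^{-n}.
\]
\end{prop}

\begin{proof}
At the last stage $F$ is diagonal, and the claim follows from (\ref{sandwich}) and Lemma~\ref{product}.

At an earlier stage, let $F'_c$ be the matrix of the next stage with $x_v=c$. Let $\E_0$ denote integration over the route tables of the present step. We shall show that
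\begin{equation}\label{step}
\E_0\Psi(Y,F)\lesssim\sum_b\prod_{c\ne b}\Bigl(\E_\Gamma\,\Psi\bigl(\kappa L(c)\delta(c)\,\Gamma Y,\ F'_c\bigr)\Bigr)^{1/d},
\end{equation}
where $\Gamma$ is a product of at most $p$ independent copies of $M$. This suffices. Indeed, integrate over the later route tables and use H\"older's inequality and induction. Lemma~\ref{product} gives $\E\,W(\Gamma Y)\lesssim W(Y)$, and then homogeneity and (\ref{trim}) give the claim.

\smallskip\noindent\emph{Up.} The node $v$ occurs in no factor of $K$ except its own. Hence $F=T\Theta D$, where $\Theta$ consists of the relevant rows of $\theta_v$, the matrix $T$ is nonnegative, and $D=\operatorname{diag}(L(c))$. The columns of $T$ are indexed by the values of the parents of $v$ in $[K]$. Adding up the columns with a common value of $x_{z_k}$ gives $F'_c$. Lemma~\ref{sink} yields $\Psi(Y,F)\le\Psi(\kappa Y,A\Xi D)$. Now Lemma~\ref{core} applies with $A_c=L(c)A$ and $T_c=L(c)F'_c$.

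\smallskip\noindent\emph{Across.} Column $c$ of $F$ is linear in the vector $\xi_c$ of the entries $\theta_u(x_u\mid x_{\pa(u)})$ with $x_v=c$ and with the given values of the fixed nodes. All these entries come from different rows, so they are jointly regular. Substituting for $\xi_c$ the indicator functions of the values of $x_{z_k}$ gives the columns of $L(c)F'_c$. Apply Lemma~\ref{core}.

\smallskip\noindent\emph{Down.} Column $c$ is linear in the block of rows of $\theta_u$ with $x_v=c$ and with the given values of the fixed nodes. Multiply these blocks by independent uniform numbers in $[\frac12,1]$. This can only increase $\Psi$. The scaled blocks $\xi_c$ are jointly regular in copies of the linear space $\mathcal L$ of arrays with equal row sums. For $y\in[r]$, the space $\mathcal L$ contains the array $E_y$ all of whose rows are the point mass at $y$. Substituting these arrays for $\xi_c$ gives the columns of $L(c)F'_c$. Apply Lemma~\ref{core}.

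\smallskip\noindent\emph{Detour.} We use the same vectors $\xi_c\in\mathcal L$. Fix $c$, and let $L_Z$ attain its maximum at $y^+$ and its minimum at $y^-$.

Substituting $E_{y^+}$ for $\xi_c$ gives a nonnegative vector $q$. The nodes of $N$ sum out of it, so $q$ does not depend on their tables. Next substitute the arrays $(E_{y^+}-E_{y^-})\one\{x_{z_h}=b\}$ for $b\in[r]$, and call the resulting matrix $B_h$. These arrays lie in $\mathcal L$ when $h=k$. For $0\le h<k$ the substitution still makes sense in (\ref{stage}), as a replacement for the factor $u$. Since $Z$ and $K_0$ are different components,
\[
B_0=L(c)\,\delta_Z\,F'_c .
\]

We apply Lemma~\ref{core} with $T_c=(q\ \ B_k)$. By the choice of $y^+$, the absolute values of the entries of $B_k$ add up to at most twice the sum of the entries of $q$. So Lemma~\ref{pivot}(b), with $\Pi q=0$, gives for every $Y'$
\[
\Psi(Y',T_c)\le\E_M\,e(\kappa Y'M\Pi B_k).
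\]

For $h\ge1$, the nodes $z_{h+1},\dots,z_k$ sum out of $B_h$. Column $b$ of $B_h$ is linear in $\theta_{z_h}(b\mid\cdot)$, with a coefficient matrix that depends neither on $b$ nor on $\theta_{z_h}$. Substituting the indicator functions of the values of $x_{z_{h-1}}$ gives $B_{h-1}$. The vectors $\theta_{z_h}(b\mid\cdot)$ with $b\le d$ are jointly regular. Dropping the last column and using (\ref{gauss}) and (\ref{power}), we get for every $Y''$
\[
\E_{\theta_{z_h}}e(Y''M\Pi B_h)\lesssim\E_{M'}\,e(M'Y''M\Pi B_{h-1}).
\]
Apply this for $h=k,\dots,1$, and then apply Lemma~\ref{pivot}(a) to $B_0$. This proves (\ref{step}).
\end{proof}

A tail may well be weak for one value of its last node. The next lemma shows that it is rarely weak for many values at once.

Let $Z$ be a tail with path $y_0\to\dots\to y_l$. Let $\Lambda_Z(x,x_{y_{l-1}},\dots,x_{y_0})$ be the product of its factors other than $y_1,\dots,y_l$, summed over its hidden nodes outside the path. Let $g_Z(x)$ be obtained from $\Lambda_Z$ by applying $\langle\cdot\rangle$ to the variables $x_{y_0},\dots,x_{y_{l-1}}$, in this order.

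\begin{lem}\label{tail}
Let $\mu$ be a probability distribution on contexts under which each value of $x_{y_l}$ has probability at most $1/d$. Integrating over the tail tables of $Z$, we have
\[
\E\prod_x\delta_Z(x)^{-n\mu(x)}\ \lesssim\ \prod_xg_Z(x)^{-n\mu(x)}.
\]
\end{lem}

\begin{proof}
Choose $n'$ with $n<n'<\binom r2$, and let $W'$ be the function $W$ for $n'$. Choose $\Pi$ with orthonormal rows and $\Pi\one=0$, so that $\delta_Z\asymp\|\Pi L_Z\|$.

For $0\le h<l$, delete the factors $y_{h+1},\dots,y_l$ from $Z$ and fix the values of these nodes. Let $B_h$ be the matrix formed from what remains as in (\ref{stage}), with rows indexed by $x_{y_0}$ and columns by $x_{y_h}$. Let $g_h$ be obtained from $\Lambda_Z$ by applying $\langle\cdot\rangle$ to $x_{y_0},\dots,x_{y_h}$. We claim that
\begin{equation}\label{tailstep}
\E\,e(YM\Pi B_h)\lesssim W'(Y)\,g_h^{-n'}.
\end{equation}
The matrix $B_0$ is diagonal, so the case $h=0$ follows from Lemma~\ref{pivot}(a), (\ref{sandwich}) and Lemma~\ref{product}. For $h\ge1$, column $c$ of $B_h$ is linear in $\theta_{y_h}(c\mid\cdot)$. Substituting indicator functions of $x_{y_{h-1}}$ gives the matrix $B_{h-1,c}$, that is, $B_{h-1}$ with $x_{y_h}=c$. By (\ref{gauss}), H\"older's inequality and (\ref{power}),
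\[
\E\,e(YM\Pi B_h)\lesssim\prod_{c\le d}\bigl(\E\,e(M'YM\Pi B_{h-1,c})\bigr)^{1/d}.
\]
Induction and Lemma~\ref{product} now prove (\ref{tailstep}).

The distribution $\mu$ is a mixture of uniform distributions on sets of $d$ contexts with distinct values of $x_{y_l}$. To see this, omit the value $c$ with probability $1-d\,\mu(x_{y_l}=c)$, and draw one context from $\mu$ conditioned on each of the other values. By H\"older's inequality it suffices to treat one such set $x^1,\dots,x^d$. For each of its members,
\[
\delta_Z^{-n/d}\asymp\int_0^\infty e(s\Pi L_Z)\,s^{n/d-1}\,ds .
\]
The vector $L_Z$ is linear in $\theta_{y_l}(x_{y_l}\mid\cdot)$, and the $d$ vectors of entries involved are jointly regular. Integrate over them using (\ref{gauss}). For the other tail tables use the inequalities of H\"older and Minkowski. This gives
\[
\E\prod_{a=1}^d\delta_Z(x^a)^{-n/d}\lesssim\prod_{a=1}^d\int_0^\infty\bigl(\E\,\Phi(s\Pi B_{l-1}(x^a))^d\bigr)^{1/d}s^{n/d-1}\,ds .
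\]
By (\ref{power}) and (\ref{tailstep}) with $Y=sI$, the inner expectation is $\lesssim\min\{1,(s\,g_Z(x^a))^{-n'}\}$. Since $n'>n$, the integral is $\lesssim g_Z(x^a)^{-n/d}$.
\end{proof}

\section{Asymptotics for all DAGs}\label{sec:asymp}

It remains to integrate over the other tables. We first bound the volume of a tube by monomials in their entries.

Choose a probability vector $\nu_v$ on $[r]$ for each node $v$, uniform on $[d]$ if $v$ is not a source. Call a joint distribution of some of the $x_v$ \emph{admissible} if the coordinates can be drawn one after another so that, given the earlier ones, each $x_v$ has law $\nu_v$ or is uniform on some set of $d$ states. We require that a source has law $\nu_v$ unless it is a front, in which case it is uniform on $d$ states. For given $\nu$ there are finitely many admissible distributions.

\begin{prop}\label{monomial}
Fix all tables except the route and tail tables. The probability that the matrix of the first stage satisfies $\sigma_2(F)\le\lambda$ for every $x_S$ is at most a constant times $\lambda^n$ times a finite sum of monomials
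\begin{equation}\label{mon}
\prod_v\ \prod_{x_{\fa(v)}}\psi_v(x_v\mid x_{\pa(v)})^{-n\mu_v(x_{\fa(v)})}.
\end{equation}
Here $v$ runs over some of the nodes whose tables were fixed, and each $\mu_v$ is a marginal of an admissible distribution.
\end{prop}

\begin{proof}
By (\ref{detect}) and Proposition~\ref{route}, the probability is $\lesssim\lambda^ng(x_S)^{-n}$ for each $x_S$. Take the geometric mean of these bounds with weights $\prod_{v\in S}\nu_v(x_v)$. Each operation $\langle\cdot\rangle$ is a geometric mean over one of $r$ possible sets of $d$ states. Summing over all these possibilities gives the bound
\[
\lambda^n\sum_\mu\ \prod_x\Bigl(\Lambda(x)\prod_Z\delta_Z(x)\Bigr)^{-n\mu(x)},
\]
where $\mu$ runs over admissible distributions on contexts.

The last node of a tail is not a source, so each of its values has probability at most $1/d$. Different tails have different tables. Hence Lemma~\ref{tail} replaces each $\delta_Z$ by $g_Z$, which we expand in the same way in terms of $\Lambda_Z$.

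Each of $\Lambda$ and $\Lambda_Z$ is a sum, over hidden nodes, of a product of factors. Such a sum is at least the geometric mean of its terms, with the hidden nodes drawn independently from the $\nu_v$. No factor belongs to two of these functions, so we obtain (\ref{mon}).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
It suffices to treat one d-connected triple. Write $P(a,c)=P(X_i=a,X_j=c,X_S=x_S)$, and let $P^\circ$ be the rank one matrix with the same row and column sums. Applying the definition of $\rho$ to indicator functions shows that, in the tube,
\begin{equation}\label{entry}
|P(a,c)-P^\circ(a,c)|\le\lambda\sqrt{P(X_i=a)\,P(X_j=c)}\qquad\text{for every }x_S.
\end{equation}
Replacing $\theta_i$ by $\sqrt{\theta_i}$ at a source $i$ divides row $a$ by $\sqrt{P(X_i=a)}$, and likewise for $j$ and the columns. Thus $\sigma_2(F)\le r\lambda$ for every permitted choice of $\psi$, and Proposition~\ref{monomial} applies.

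A monomial $\prod\theta^{-\beta}$ in the entries is integrable under the prior if all $\beta<\alpha$. So we need only examine the exponents in (\ref{mon}).

If $\gamma=1$ or $d=1$, then $n<\alpha d$. Take $\psi=\theta$ and let every $\nu_v$ be uniform on $[d]$. Each exponent is then at most $n/d<\alpha$.

Now let $\gamma=2$ and $d\ge2$, so that $n<2\alpha d$. Use the square root at each of $i$ and $j$ that is a source. Divide the parameter space into finitely many regions according to the most probable state of each source. On a given region, let $\nu_v$ for a source $v$ have mass $\frac12$ at that state and mass $\frac1{2d}$ at every other state. There are three kinds of factors.
\begin{itemize}
\item Suppose that $v$ has a parent. Given the earlier coordinates, each value of $x_v$ has probability at most $1/d$, and each value of the parent has probability at most $1/2$. The exponents are at most $n/(2d)$.
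\item Suppose that $v$ is a source and not a front. Its largest entry is at least $1/r$ and can be ignored. The other entries have exponent $n/(2d)$.
\item Suppose that $v$ is a source and a front. By (\ref{nosource}) it is $i$ or $j$, so $\psi_v=\sqrt{\theta_v}$. The entries of $\theta_v$ have exponents at most $n/(2d)$.
\end{itemize}
Since $n/(2d)<\alpha$, every monomial is integrable on its region.
\end{proof}

For the rest of the section we use the uniform prior and assume that $G$ has an edge. Two other common measures of dependence are the conditional mutual information $I(i,j|S)$ and the total variation
\[
\operatorname{TV}(i,j|S)=\tfrac12\sum_{x_S,a,c}|P(a,c)-P^\circ(a,c)|.
\]

\begin{cor}\label{measures}
If $\rho$ is replaced by $\operatorname{TV}$, then $V_G(\lambda)=\lambda^{r-1+o(1)}$ for every $r\ge2$. If $\rho$ is replaced by $\sqrt I$, then the first line of (\ref{answer}) remains valid, and the second line remains valid for DAGs with a single source.
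\end{cor}

\begin{proof}
If $\operatorname{TV}\le\lambda$, then $\sigma_2(F)\le2\lambda$ with $\psi=\theta$. The argument given above for $\gamma=1$ made no use of a branching source. It yields the bound $\lambda^n$ for all $n<d$. Conversely, a source with $\theta_i(1)\ge1-\varepsilon$ has $\operatorname{TV}(i,j|\emptyset)=O(\varepsilon)$ for each child $j$.

Pinsker's inequality and the $\chi^2$ bound give $\operatorname{TV}\lesssim\sqrt I\lesssim\rho$. This settles the first line of (\ref{answer}) for $\sqrt I$, as well as the lower bound on the volume in the second line. For the upper bound, use $\sum(\sqrt P-\sqrt{P^\circ})^2\le I$. When $\sqrt I\le\lambda$, it gives
\[
|P(a,c)-P^\circ(a,c)|\le2\lambda\sqrt{\min\{P(X_i=a),P(X_j=c)\}} .
\]
This can replace (\ref{entry}) when at most one of $i$ and $j$ is a source.
\end{proof}

The next result describes where the volume of the tubes is concentrated.

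\begin{cor}
Suppose that $r\ge5$, or that $r\ge3$ and $G$ has a branching source. There is $\varepsilon>0$ with the following property. Conditionally on the failure of $\lambda$-strong-faithfulness for $\rho$, the probability that some source has a state of probability below $\lambda^\varepsilon$ tends to $1$ as $\lambda\to0$.
\end{cor}

\begin{proof}
The hypothesis allows us to choose $\gamma d<n<\binom r2$. Take $\psi=\theta$ and let every $\nu_v$ be uniform on $[d]$. Entries of non-source tables then have exponents at most $n/d^2<1$ in (\ref{mon}). Where all source entries are at least $\lambda^\varepsilon$, they contribute a factor of at most $\lambda^{-\varepsilon np}$. This part of the tubes therefore has volume $O(\lambda^{n-\varepsilon np})$. For small $\varepsilon$ this is $o(\lambda^{\gamma d})$, whereas $V_G(\lambda)\gtrsim\lambda^{\gamma d}$.
\end{proof}

\begin{cor}
Run the PC-algorithm on $N$ independent samples, accepting an independence when the empirical value of $\operatorname{TV}$ is at most $\lambda_N=(\ln N)/\sqrt N$. For fixed $G$ and $r\ge2$, the probability of not recovering the Markov equivalence class of $G$, averaged over the prior, is at most $N^{-(r-1)/2+o(1)}$.
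\end{cor}

\begin{proof}
The quantity $\operatorname{TV}(i,j|S)$ is a Lipschitz function of the joint distribution in the $\ell^1$ norm. By Hoeffding's inequality, all its empirical values are within $\lambda_N$ of the true ones, except with a probability that decays faster than any power of $N$. In that case every test is correct unless some d-connected triple has $\operatorname{TV}\le2\lambda_N$. The algorithm succeeds when all tests are correct \cite{SGS}, so Corollary~\ref{measures} applies.
\end{proof}

\section{Discussion}

Under the uniform prior and for $r\ge4$, the exponent of the unfaithfulness volume can be read off from the children of the sources. Long paths and colliders have no influence on it. The same holds for every Dirichlet prior with $1\le\alpha\le r/(2\gamma)$. Some restriction on $\alpha$ is necessary. A long chain contains an unfaithful locus of codimension $\binom r2$ in the interior of its parameter space \cite{PLR}, so the term $\binom r2$ in Theorem~\ref{main} cannot be improved in general.

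Several questions are not settled here. For ternary variables without a branching source, Example~\ref{ternary} shows that the exponent depends on finer features of the graph. For mutual information, the case of several sources, none of them branching, remains open for $r\ge3$. We have not determined the multiplicity $m$ or the constant $C$, and we have assumed that all variables have the same number of states. Finally, our constants depend on $G$, so the results do not cover graphs that grow with the sample size.

\end{document}
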